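# Counterfactual and Verbatim Memorization under Convex Losses: From Rank Reversal to Sharp Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual memorization (CF-Mem) measures how much a prediction depends on one training sample. Verbatim memorization (VB-Mem) measures how readily that sample is reproduced. A recent analysis of in-context learning (ICL) found the two to be inversely related, and linked them to an upper bound on the test error. That analysis requires a linear training loss, and its bound exceeds $1/2$ once the noise level reaches $1/d$ in dimension $d$. This paper addresses both restrictions. First, we prove an approximate inverse relation for every convex loss, smooth or not, simultaneously for all pairs of samples. Second, for every non-increasing convex loss and every task set, we bound the test error by $\exp(-(1-o(1))s)$, where $s^2$ is a normalized ratio of CF-Mem to VB-Mem. Third, for the linear loss and isotropic noise, we prove the lower bound $\exp(-(1+o(1))s^2/2)$, which yields a necessary and sufficient condition for generalization. Both exponents are optimal, including their constants. They are attained by two training sets with identical memorization scores.

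## 1 Introduction

A training sample may be called memorized because the model would behave differently without it (Feldman, 2020; Zhang et al., 2023), or because the model reproduces it with high probability (Hayes et al., 2025). Anonymous (2026) compared these notions for a linear transformer trained on in-context classification. Their Corollary 4.4 expresses CF-Mem as a decreasing affine function of VB-Mem. Their Theorem 4.5 bounds the test error, and they read it as evidence that higher average CF-Mem goes with better generalization.

Two gaps remain. The inverse relation comes from a closed-form solution for the loss $\ell(m)=-m$, so it does not cover the logistic, exponential or hinge loss. The generalization bound is not a function of the memorization scores, has no converse, and is informative only for nearly noiseless data.

We first show that convexity of the loss produces the disagreement (Theorem 4.2). The proof removes two samples and exchanges them, and needs neither a closed form nor a Hessian. We then bound the test error directly by the ratio of the two scores (Theorem 4.4). For nonlinear losses, these results use leave-one-out scores on the training prompts.

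With exactly the loss and scores of Anonymous (2026), we obtain two-sided bounds (Theorem 4.5) whose exponents cannot be improved (Theorem 4.7). Average CF-Mem decides whether the error vanishes. However, raising the CF-Mem of every sample can increase the error.

## 2 Related Work

**ICL theory.** Frei & Vardi (2025), Magen & Vardi (2025) and Yoon & Yun (2026) bound the error of hard-margin linear attention trained on randomly drawn tasks. The idea of controlling the error through the trace and Frobenius norm of the learned matrix comes from Frei & Vardi (2025). We sharpen that step, add a converse, and control both quantities through memorization, for general losses and arbitrary tasks. Rysmakhanov et al. (2026) derive high-dimensional asymptotics for in-context classification with a softmax readout.

**Memorization.** The closest work is Anonymous (2026), whose model we use. Meeus et al. (2025) observe empirically that near-duplicates can be more extractable while having less self-influence. Che et al. (2026) construct mechanisms for which neither notion controls the other.

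**Leave-one-out analysis.** In high-dimensional M-estimation, deleting a sample changes its prediction by approximately a multiple of the loss derivative (El Karoui, 2018; Cui, 2026; Bellec, 2026). These works identify the multiple, assuming a smooth loss and a common random design. Theorem 4.2 is in the same spirit but only brackets the multiple. In exchange, it allows any convex loss, rank-one matrix features, and task sets with arbitrary clusters and duplicates. Its exchange step adapts the classical argument that symmetric convex functions are Schur-convex (Marshall et al., 2011).

## 3 Preliminaries

**Notation.** For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_2$ is the operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. The standard normal distribution function is $\Phi$. A bar over a score denotes its average over the training set.

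**ICL linear classification.** A task is a unit vector $w\in\mathbb R^d$, with $d\ge2$. Its prompt has $N$ labeled points and one query. Each point equals $yw$ plus independent $\mathcal N(0,\Lambda)$ noise, where the label $y$ is a uniform sign. Linear self-attention with parameter $\theta\in\mathbb R^{d\times d}$ outputs the logit $(N^{-1}\sum_n y_nx_n)^\top\theta x_q$. The signed margin is therefore $\langle\theta,z\rangle$, where

$$z=ab^\top,\qquad a=w+\bar\xi,\qquad b=w+\xi,\qquad \bar\xi=\Lambda^{1/2}u/\sqrt N,\qquad \xi=\Lambda^{1/2}v,$$

and $u,v$ are independent standard Gaussian vectors. Write $\zeta$ for the feature $z$ of a uniformly random task. The risk is $\mathcal R(\theta):=\mathbb P(\langle\theta,\zeta\rangle\le0)$.

With $\sigma^2:=\|\Lambda\|_2$, define

$$c_\xi:=\Big(1+\frac{\operatorname{tr}\Lambda}N\Big)(1+\operatorname{tr}\Lambda),\qquad D:=\Big(1+\frac{d\sigma^2}N\Big)(1+d\sigma^2),\qquad r:=\frac{d(1+\operatorname{tr}\Lambda)}{1+d\sigma^2}.$$

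The effective dimension $r$ satisfies $\max\{1,d/D\}\le r\le d$. For isotropic noise, $r=d$ and $c_\xi=D$.

## 4 Theoretical Analysis of Memorization

### 4.1 Learning with a Convex Loss

**Training algorithm.** Let $\mathcal S=\{w_1,\dots,w_B\}$ with $B\ge3$, repetitions allowed. Draw one prompt per task, with features $z_1,\dots,z_B$. Let $\ell:\mathbb R\to\mathbb R$ be convex and not minimized at $0$. For $\lambda>0$, set

$$\theta_*:=\arg\min_\theta\ \frac1B\sum_{k=1}^B\ell(\langle\theta,z_k\rangle)+\frac\lambda2\|\theta\|^2 .$$

Let $\theta_{-i}$ be the output of the same algorithm without sample $i$, so that its loss is averaged over $B-1$ samples.

**Risk of a fixed parameter.** Define $s(0):=0$ and

$$s(\theta):=\frac{(\operatorname{tr}\theta)_+}{\sqrt D\,\|\theta\|}\le\sqrt{d/D},\qquad H(x):=1+x-\sqrt{1+2x}.$$

The function $H$ increases on $[0,\infty)$, and $H(x)\sim x$ as $x\to\infty$. We also use

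$$c_+:=\frac1{(1+D^{-1/2})\sqrt{1+1/d}},\qquad c_-:=\sqrt{1+\frac1{d\sigma^2}}.$$

Always $c_+\ge1/3$, and both constants tend to $1$ when $d$ and $d\sigma^2$ tend to infinity.

**Lemma 4.1 (Two-sided risk bound).** *Every $\theta$ satisfies $\mathcal R(\theta)\le\exp(-H(c_+s(\theta)))$. If $\Lambda=\sigma^2I$ and $d\sigma^2\ge1$, then for every $\eta\in(0,1/2]$,*

$$\mathcal R(\theta)\ge\frac{\eta^2}6\,\Phi\Big(-\frac{c_-s(\theta)+4/\eta}{\sqrt{1-\eta}}\Big).$$

The proof is in Appendix A.2. In the setting of the lower bound, no parameter has vanishing risk unless $d/D\to\infty$.

### 4.2 ICL Memorization

**Definition 1 (Scores of a trained model).** *The scores of sample $i$ are*

$$\mathrm{VB}_i:=\langle\theta_*,z_i\rangle,\qquad \mathrm{CF}_i:=\langle\theta_*-\theta_{-i},z_i\rangle .$$

**The linear loss.** For $\ell(m)=-m$, Anonymous (2026) define $\mathrm{Mem}_{\rm VB}(w_i)=\mathbb E\,\mathrm{VB}_i$. Their score $\mathrm{Mem}_{\rm CF}(w_i)$ is the expected gain in margin on a fresh prompt of task $w_i$ when that task is added to a uniformly random subset of the others. Their Theorem 4.3 and Corollary 4.4 state that

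$$\mathrm{Mem}_{\rm VB}(w_i)=\frac{c_\xi+\sum_{j\ne i}(w_i^\top w_j)^2}{\lambda B},\qquad \mathrm{Mem}_{\rm CF}(w_i)=k_0-k_1\mathrm{Mem}_{\rm VB}(w_i),\tag{1}$$

where $k_0,k_1>0$ depend only on $B,\lambda,c_\xi$. For this loss $\theta_*=(\lambda B)^{-1}\sum_kz_k$, so

$$\mathrm{CF}_i=\frac{\|z_i\|^2-\lambda\mathrm{VB}_i}{\lambda(B-1)}.\tag{2}$$

Since $\mathbb E\|z_i\|^2=c_\xi$, their $\mathrm{Mem}_{\rm CF}(w_i)$ is a fixed increasing affine function of $\mathbb E\,\mathrm{CF}_i$. Thus Definition 1 recovers their scores in expectation, up to this rescaling. The negative slope in Eq. (2) comes entirely from changing the weight $1/B$ to $1/(B-1)$.

**General losses.** Optimality of $\theta_*$ gives coefficients with

$$\theta_*=\sum_k\gamma_kz_k,\qquad \lambda B\gamma_k\in-\partial\ell(\mathrm{VB}_k),\qquad(\gamma_i-\gamma_j)(\mathrm{VB}_i-\mathrm{VB}_j)\le0.\tag{3}$$

The last inequality is convexity of $\ell$. Put $\bar\gamma:=B^{-1}\sum_k|\gamma_k|$, which is positive because $0$ does not minimize $\ell$. Let $\beta$ be the Lipschitz constant of $\ell'$, with $\beta=\infty$ if there is none, and set

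$$\kappa:=\max\Big\{1-\frac{2B}{r^2},\ \Big(1+\frac{64\beta c_\xi}{\lambda r^2}\Big)^{-1}\Big\}\in[0,1].$$

**Theorem 4.2 (Disagreement for every convex loss).** *Consider either of two cases:*

*(a) the tasks are independent and uniform on the sphere, and $\varepsilon_0:=0$;*

*(b) the tasks are arbitrary and fixed, and $\varepsilon_0:=(1+\operatorname{tr}\Lambda/N)^{-1/2}$.*

*Let $\delta\in(0,1/2)$, assume $r\ge C\log(B/\delta)$, and put*

$$\varepsilon:=\varepsilon_0+\sqrt{\frac{\log(Br/\delta)+\log(2+|\log\bar\gamma|)}r}.$$

*With probability at least $1-\delta$, for all $i\ne j$ there are $\rho_{ij},\rho_i\in[\kappa,1]$ such that*

$$\big|\mathrm{CF}_i-\mathrm{CF}_j-\rho_{ij}c_\xi(\gamma_i-\gamma_j)\big|\le C\varepsilon c_\xi(|\gamma_i|+|\gamma_j|+\bar\gamma),\tag{4}$$

$$\big|\mathrm{CF}_i-\rho_ic_\xi\gamma_i\big|\le C\varepsilon c_\xi(|\gamma_i|+\bar\gamma).\tag{5}$$

**Corollary 4.3 (Rank reversal).** *Let $\ell$ also be non-increasing. On the event of Theorem 4.2, if $\varepsilon\le c\kappa$, then for all $i,j$,*

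$$\mathrm{VB}_i<\mathrm{VB}_j\quad\Longrightarrow\quad \mathrm{CF}_i\ge\mathrm{CF}_j-\frac{C\varepsilon}\kappa\big(|\mathrm{CF}_i|+\overline{\mathrm{CF}}\big).$$

Appendix A.3 proves both statements. For isotropic noise and $B\le d^2/4$, we have $\kappa\ge1/2$ for every loss and every $\lambda$. Case (a) then gives a relative error of order $d^{-1/2}$, up to logarithms, at any noise level and prompt length. Case (b) is informative when $N\ll d\sigma^2$, which is compatible with $d/D\to\infty$ when $d\sigma^4\ll N$.

For the logistic loss, $p_i:=(1+e^{-\mathrm{VB}_i})^{-1}$ is the probability that the model reproduces the training label, and $\gamma_i=(1-p_i)/(\lambda B)$. Eq. (4) then relates CF-Mem directly to an extraction probability.

**The term $\varepsilon_0$ cannot be omitted.** Take $\Lambda=0$, $\ell(m)=(1-m)^2/2$, $B=7$, $\lambda=1/7$ and any $d\ge6$. Use two copies of one task, and five tasks orthogonal to it with mutual inner products $3^{-1/2}$. Solving Eq. (3) gives $(\mathrm{VB},\mathrm{CF})=(2/3,\,5/39)$ in the first group and $(7/10,\,7/30)$ in the second. Both scores are larger in the second group.

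### 4.3 From Memorization to Generalization

The inequality in Eq. (3) also controls the risk. Define the memorization ratio

$$\hat s:=\bigg(\frac{(B-1)\,(\overline{\mathrm{CF}})_+}{c_\xi D\ \overline{\mathrm{VB}}}\bigg)^{1/2}.$$

**Theorem 4.4 (Generalization from the memorization ratio).** *Let $\ell$ be convex and non-increasing. Fix any task set, any $\Lambda$, any $\lambda>0$, and $\eta\in(0,1/2]$. With probability at least $1-CBe^{-c\eta^2d/D}$, we have $\overline{\mathrm{VB}}>0$ and*

$$\mathcal R(\theta_*)\le\exp\Big(-H\big(c_+(1-\eta)(\hat s-\tfrac12)_+\big)\Big).$$

The proof is in Appendix A.4. The theorem asks for $d/D\gtrsim\log B$, within a logarithm of the necessary condition from Lemma 4.1.

For the linear loss, the factor $B$ in the failure probability can be removed, and there is a converse. In terms of the scores in Eq. (1), let

$$s_{\mathcal S}:=\big(D\lambda\,\overline{\mathrm{Mem}}_{\rm VB}\big)^{-1/2}=\bigg(\frac{k_1}{D\lambda\,(k_0-\overline{\mathrm{Mem}}_{\rm CF})}\bigg)^{1/2}.$$

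**Theorem 4.5 (Two-sided bound for the linear loss).** *Let $\ell(m)=-m$. Fix any task set, any $\Lambda$, and $\eta\in(0,1/2]$. With probability at least $1-Ce^{-c\eta^2d/D}$,*

$$\mathcal R(\theta_*)\le\exp\big(-H(c_+(1-\eta)s_{\mathcal S})\big).$$

*If $\Lambda=\sigma^2I$ and $d\sigma^2\ge1$, then on the same event*

$$\mathcal R(\theta_*)\ge\frac{\eta^2}6\,\Phi\Big(-\frac{c_-(1+\eta)s_{\mathcal S}+4/\eta}{\sqrt{1-\eta}}\Big).$$

**Corollary 4.6 (Criterion for generalization).** *Consider a sequence of problems with the linear loss, $\Lambda=\sigma^2I$ and $d\sigma^2\ge1$. Then $\mathcal R(\theta_*)\to0$ in probability if and only if $s_{\mathcal S}\to\infty$. If $s_{\mathcal S}\to\infty$ and $d\sigma^2\to\infty$, then with probability tending to one,*

$$(1-o(1))\,s_{\mathcal S}\ \le\ \log\frac1{\mathcal R(\theta_*)}\ \le\ (1+o(1))\,\frac{s_{\mathcal S}^2}2.\tag{6}$$

Appendix A.5 contains the proofs.

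**Comparison with the earlier bound.** Let $M:=B^{-1}\sum_kw_kw_k^\top$. For an admissible $t>0$, the bound of Anonymous (2026, Theorem 4.5) is $\mathbb E_w\exp(-tw^\top Mw/\lambda)$ times a prefactor that is at least $\exp(t^2\sigma^2/(2\lambda^2))$. By Jensen's inequality, that bound is at least

$$\exp\Big(\frac{t^2\sigma^2}{2\lambda^2}-\frac t{\lambda d}\Big)\ge\exp\Big(-\frac1{2d^2\sigma^2}\Big).$$

It therefore exceeds $0.6$ for every training set once $\sigma\ge1/d$.

For example, repeat an orthonormal basis $d$ times, take $N=d$ and $\Lambda=\sigma^2I$, and let $\sigma\to0$ with $d\sigma^2\to\infty$. The earlier bound tends to $1$. Here $s_{\mathcal S}\sim1/\sigma$, so ours is $\exp(-(1-o(1))/\sigma)$, however slowly $\sigma$ decays.

**Theorem 4.7 (Optimality).** *Fix $s_0>0$ and $K\ge1$, and use the linear loss. There is a sequence of parameters with $N=1$, $\Lambda=\sigma^2I$, $d\sigma^2\to\infty$ and $d/(D\log B)\to\infty$, together with task sets $\mathcal S,\mathcal S'$ of size $B$, for which the following limits hold in probability:*

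| Task set | Limit of $s_{\mathcal S}$ and of $\hat s$ | Limit of the risk |
|---|---|---|
| $\mathcal S$ | $s_0$ | $\Phi(-s_0)$ |
| $\mathcal S'$ | $Ks_0$ | $\mathbb P(Z_1Z_2\ge Ks_0)$ |

*Here $Z_1,Z_2$ are independent standard normals. If $K=1$, all tasks in both sets have the same $\mathrm{Mem}_{\rm CF}$ and the same $\mathrm{Mem}_{\rm VB}$. If $K>1$, every task in $\mathcal S'$ has higher $\mathrm{Mem}_{\rm CF}$ and lower $\mathrm{Mem}_{\rm VB}$ than every task in $\mathcal S$.*

The proof is in Appendix A.6. As $x\to\infty$,

$$\Phi(-x)=e^{-(1+o(1))x^2/2},\qquad \mathbb P(Z_1Z_2\ge x)\ge\Phi(-\sqrt x)^2=e^{-(1+o(1))x}.$$

The case $K=1$ thus shows that both sides of Eq. (6), and the exponent in Theorem 4.4, are optimal. Knowing every individual score in Eq. (1) would not improve Eq. (6). For any fixed $K>1$ and large $s_0$, the set with higher CF-Mem has the larger error.

## 5 Implications for Training Data Selection

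**What the scores certify.** A large ratio of CF-Mem to VB-Mem certifies a small test error for the logistic, exponential and hinge losses. This supports the selection principle of Anonymous (2026). The scores cannot in general rank two candidate training sets, however. The set $\mathcal S'$ in Theorem 4.7 has no duplicates, but all its tasks share one weak direction, and that direction dominates the error.

**Limitations.** The results concern one-layer linear attention. For nonlinear losses, we do not claim rank reversal for the fresh-prompt, subset-averaged score. The lower bounds assume isotropic noise with $d\sigma^2\ge1$. When $\sigma<1/d$, the earlier bound, which uses the whole spectrum of $M$, can be smaller than ours.

## A Proofs

### A.1 Technical Lemmas

**Lemma A.1 (Boucheron et al., 2013, Theorems 3.20 and 5.6).** *A $K$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le K^2$ and $\mathbb P(|f-\mathbb Ef|>Kt)\le2e^{-t^2/2}$. In particular, if $f\ge0$, then $|f-(\mathbb Ef^2)^{1/2}|\le K(1+t)$ with probability at least $1-2e^{-t^2/2}$.*

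Put $A_1:=1+\operatorname{tr}\Lambda/N$ and $A_2:=1+\operatorname{tr}\Lambda$. For any fixed task, $a$ and $b$ are independent Gaussian vectors with mean square norms $A_1$ and $A_2$. Hence $\mathbb E\|z\|^2=c_\xi$ and $\mathbb E\|z\|^4\le Cc_\xi^2$. Since $\operatorname{tr}\Lambda\le d\sigma^2$,

$$\frac1d+\frac{\sigma^2}N\le\frac{A_1}r,\qquad\frac1d+\sigma^2=\frac{A_2}r,\qquad\frac D{d^2}\le\frac{c_\xi}{r^2},\qquad\sigma^2A_1\le\frac Dd.\tag{7}$$

By Lemma A.1, for every task and every $\eta>0$, with probability at least $1-4e^{-\eta^2r/2}$,

$$\|a\|\le(1+\eta)\sqrt{A_1},\qquad\|b\|\le(1+\eta)\sqrt{A_2}.\tag{8}$$

**Lemma A.2 (Margin of a fresh prompt).** *Fix $\theta\ne0$. Let $X:=\langle\theta,\zeta\rangle$ and $K:=\sqrt D\|\theta\|/(c_+d)$. Then $\mathbb EX=\operatorname{tr}\theta/d$, $\operatorname{Var}X\le(D+1)\|\theta\|^2/d^2$, and*

$$\log\mathbb Ee^{t(X-\mathbb EX)/K}\le\frac{t^2}{2(1-|t|)}\qquad(|t|<1).$$

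*Proof.* Expand

$$X=w^\top\theta w+w^\top\theta\xi+\bar\xi^\top\theta w+\bar\xi^\top\theta\xi.\tag{9}$$

The terms are uncorrelated. Their variances are at most $\|\theta\|^2/d^2$ times $2$, $d\sigma^2$, $d\sigma^2/N$ and $d^2\sigma^4/N$, respectively. For the first term we used $\mathbb E(w^\top Sw)^2=((\operatorname{tr}S)^2+2\|S\|^2)/(d(d+2))$ for symmetric $S$. This proves the first two claims.

Write $w=x/\|x\|$ with $x$ standard Gaussian, and put $g:=x/\sqrt d$ and $\mu:=\mathbb E\|g\|$. The mean Gaussian norms in dimensions $d$ and $d+1$ have product $d$, and the latter is at most $\sqrt{d+1}$. So $(1+1/d)^{-1/2}\le\mu\le1$. Set

$$Y:=g^\top\theta g+\mu^{-1}(g^\top\theta\xi+\bar\xi^\top\theta g)+\bar\xi^\top\theta\xi.$$

As $\|g\|$ is independent of $w$, we have $X=\mathbb E[Y\mid w,u,v]$. By Jensen's inequality, it suffices to bound the exponential moments of $Y$.

Write $Y=G^\top QG$ with $G=(x,u,v)$ and $Q$ symmetric. The same variance calculation gives

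$$2\|Q\|^2=\operatorname{Var}Y\le\frac{(D+1)\|\theta\|^2}{\mu^2d^2}\le K^2.$$

Using $(e^\top y)(f^\top y)\le\frac12(\|e\|\|f\|+e^\top f)\|y\|^2$ in $\mathbb R^3$, we also get

$$|Y|\le\frac{\|\theta\|}{\mu d}\Big(\|x\|+\sigma\sqrt{d/N}\,\|u\|\Big)\Big(\|x\|+\sigma\sqrt d\,\|v\|\Big)\le\frac{(\sqrt D+1)\|\theta\|}{2\mu d}\|G\|^2.$$

Thus $2\|Q\|_2\le K$. Finally, diagonalize $Q$ and apply

$$\log\mathbb Ee^{q(Z^2-1)}=-q-\tfrac12\log(1-2q)\le\frac{q^2}{1-2|q|},\qquad Z\sim\mathcal N(0,1),$$

to each eigenvalue $q$ of $tQ/K$. □

**Lemma A.3 (Uniform concentration).** *Let $\zeta,\zeta'$ be independent copies. Let $\Delta$ be a fixed $1$-Lipschitz map on $\mathbb R^{d\times d}$ with $\Delta(0)=0$, and put $g(t_1,t_2):=\langle\zeta,\Delta(t_1\zeta+t_2\zeta')\rangle$. For $\delta'\in(0,1/2)$, with probability at least $1-\delta'-Ce^{-cr}$, simultaneously for all $n\in\mathbb Z$ and $|t_1|+|t_2|\le2^n$,*

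$$|g(t_1,t_2)-\mathbb Eg(t_1,t_2)|\le C2^nc_\xi\sqrt{\frac{\log(r(2+|n|)/\delta')}r}.$$

*Proof.* Replace $w=x/\|x\|$ by $x/\max\{\|x\|,\sqrt d/2\}$, which is $2/\sqrt d$-Lipschitz in $x$. Then project $a$ and $b$ onto the balls of radii $2\sqrt{A_1}$ and $2\sqrt{A_2}$. Call the resulting feature $\tilde\zeta$.

By Eq. (7), $\tilde\zeta$ is $8\sqrt{c_\xi/r}$-Lipschitz in $(x,u,v)$, and $\|\tilde\zeta\|\le4\sqrt{c_\xi}$. Lemma A.1, Eq. (8) and $r\le d$ give $\mathbb P(\tilde\zeta\ne\zeta)\le Ce^{-cr}$.

Define $\tilde g$ from $\tilde\zeta,\tilde\zeta'$. For $|t_1|+|t_2|\le2^n$, it is $C2^nc_\xi/\sqrt r$-Lipschitz in the Gaussian variables. Cauchy–Schwarz and the fourth-moment bound give $|\mathbb Eg-\mathbb E\tilde g|\le C2^nc_\xi e^{-cr}$. Both $\tilde g$ and $\mathbb E\tilde g$ are $Cc_\xi$-Lipschitz in $(t_1,t_2)$.

For each $n$, cover the region by a net of mesh $2^n/\sqrt r$ with at most $Cr$ points. Apply Lemma A.1 to $\tilde g$ at each point, with failure probability $c\delta'/(r(2+|n|)^2)$, and sum over all points and all $n$. Outside a single event of probability $Ce^{-cr}$, we have $g=\tilde g$ everywhere. □

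**Lemma A.4 (Stability).** $(B-1)\|\theta_*-\theta_{-i}\|\le B|\gamma_i|\,\|z_i\|+\|\theta_*\|$.

*Proof.* The objective defining $\theta_{-i}$, divided by $\lambda$, is $1$-strongly convex. By Eq. (3), one of its subgradients at $\theta_*$ is

$$\theta_*-\frac B{B-1}\sum_{k\ne i}\gamma_kz_k=\frac{B\gamma_iz_i-\theta_*}{B-1}.$$

The distance from $\theta_*$ to the minimizer is at most the norm of this subgradient. □

### A.2 Proof of Lemma 4.1

Both bounds are trivial for $\theta=0$. The upper bound follows from Lemma A.2 and Chernoff's inequality, since $(\operatorname{tr}\theta)_+/(dK)=c_+s(\theta)$ and

$$\sup_{0\le t<1}\Big\{tx-\frac{t^2}{2(1-t)}\Big\}=H(x).$$

For the lower bound, integrate out the query noise:

$$\mathcal R(\theta)=\mathbb E\,\Phi\Big(-\frac{a^\top\theta w}{\sigma\|\theta^\top a\|}\Big).$$

Let $F^2:=\mathbb E\|\theta^\top a\|^2=(1/d+\sigma^2/N)\|\theta\|^2$. Every linear form in $w$ or in $\bar\xi$ is symmetric with kurtosis at most $3$, so the same holds for $a$. Cauchy–Schwarz gives $\mathbb E\|\theta^\top a\|^4\le3F^4$. By the Paley–Zygmund inequality,

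$$\mathbb P\big(\|\theta^\top a\|^2\ge(1-\eta)F^2\big)\ge\eta^2/3.$$

The variance bounds following Eq. (9) give $\operatorname{Var}(a^\top\theta w)\le2F^2/d$. By Chebyshev's inequality,

$$\mathbb P\Big(a^\top\theta w>\frac{\operatorname{tr}\theta}d+\frac{4F}{\eta\sqrt d}\Big)\le\frac{\eta^2}6.$$

Since $(\operatorname{tr}\theta)_+/(d\sigma F)=c_-s(\theta)$ and $\sigma\sqrt d\ge1$, with probability at least $\eta^2/6$ we have

$$\frac{a^\top\theta w}{\sigma\|\theta^\top a\|}\le\frac{c_-s(\theta)+4/\eta}{\sqrt{1-\eta}}.$$

This proves the lower bound. □

### A.3 Proofs of Theorem 4.2 and Corollary 4.3

**Step 1: Exchangeable features.** By Eq. (8), outside an event of probability $4Be^{-r/2}$, all samples satisfy $\|a_k\|\le2\sqrt{A_1}$ and $\|b_k\|\le2\sqrt{A_2}$. In particular, $\|z_k\|\le4\sqrt{c_\xi}$.

In case (a), put $\zeta_k:=z_k$. In case (b), obtain $\zeta_k$ by replacing $w_k$ with an independent uniform task while keeping the noise. Then $\|z_k-\zeta_k\|\le2\|a_k\|+2\|b_k\|+4\le12\sqrt{A_2}$. In both cases the $\zeta_k$ are independent copies of $\zeta$, and on the event above,

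$$\|z_k-\zeta_k\|\le12\varepsilon_0\sqrt{c_\xi}.\tag{10}$$

**Step 2: Removing two samples.** Fix $i\ne j$. Condition only on $(z_k)_{k\ne i,j}$, and suppose that these features have norm at most $4\sqrt{c_\xi}$. Define

$$J(\theta):=\frac1{\lambda B}\sum_{k\ne i,j}\ell(\langle\theta,z_k\rangle),\qquad P(x):=\arg\min_\theta\Big\{J(\theta)+\frac12\|\theta-x\|^2\Big\}.$$

Eq. (3) gives $\theta_*=P(\gamma_iz_i+\gamma_jz_j)$. Let $\Pi$ be the orthogonal projection onto the span of $(z_k)_{k\ne i,j}$. If $\beta<\infty$, also let $\Omega:=\frac\beta{\lambda B}\sum_{k\ne i,j}z_k\otimes z_k$, an operator on $\mathbb R^{d\times d}$. We claim that

$$\langle y,Ty\rangle\le\langle y,P(x+y)-P(x)\rangle\le\|y\|^2\quad\text{for all }x,y,\tag{11}$$

with $T=I-\Pi$, and also with $T=(I+\Omega)^{-1}$ if $\beta<\infty$.

Write $p:=P(x+y)-P(x)$ and $q:=y-p$. Then $q$ is a difference of subgradients of $J$ at these two points, so $\langle p,q\rangle\ge0$ and $\Pi q=q$. Therefore

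$$\langle y,p\rangle\ge\|p\|^2\ge\|(I-\Pi)p\|^2=\|(I-\Pi)y\|^2.$$

This also gives $\|p\|\le\|y\|$, so $P$ is $1$-Lipschitz and the upper bound holds. If $\beta<\infty$, the difference quotients of $\ell'$ lie in $[0,\beta]$. Hence $q=\Omega'p$ for some $0\preceq\Omega'\preceq\Omega$, and $p=(I+\Omega')^{-1}y$. The claim follows.

Let $\Sigma$ be the covariance operator of $\zeta$. Lemma A.2 and Eq. (7) give $\|\Sigma\|_2\le2c_\xi/r^2$ and $\operatorname{tr}\Sigma=c_\xi-1/d\ge c_\xi/2$. Thus

$$\operatorname{tr}((I-\Pi)\Sigma)\ge c_\xi\Big(1-\frac{2B}{r^2}\Big)-\frac1d.$$

If $\beta<\infty$, then $\operatorname{tr}(\Omega\Sigma)\le32\beta c_\xi^2/(\lambda r^2)$. Jensen's inequality in an eigenbasis of $\Omega$ gives

$$\operatorname{tr}((I+\Omega)^{-1}\Sigma)\ge\frac{\operatorname{tr}\Sigma}{1+\operatorname{tr}(\Omega\Sigma)/\operatorname{tr}\Sigma}\ge\frac{c_\xi-1/d}{1+64\beta c_\xi/(\lambda r^2)}.$$

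Both traces are nonnegative. We may therefore choose $T$ in Eq. (11) with $\operatorname{tr}(T\Sigma)\ge\kappa c_\xi-1/d$.

**Step 3: Exchanging the two samples.** Put $\Delta:=P-P(0)$. For deterministic $t_1,t_2$ and $k\in\{i,j\}$, let

$$g_k(t_1,t_2):=\langle\zeta_k,\Delta(t_1\zeta_i+t_2\zeta_j)\rangle.$$

Exchangeability of $\zeta_i,\zeta_j$ yields

$$\mathbb E[g_i-g_j]=\tfrac12\,\mathbb E\big\langle\zeta_i-\zeta_j,\ P(t_1\zeta_i+t_2\zeta_j)-P(t_2\zeta_i+t_1\zeta_j)\big\rangle.$$

The two arguments of $P$ differ by $(t_1-t_2)(\zeta_i-\zeta_j)$. By Eq. (11), the right side is $t_1-t_2$ times a number in $[\operatorname{tr}(T\Sigma),\operatorname{tr}\Sigma]$.

Similarly, since $\mathbb E\zeta_i=I/d$,

$$\mathbb Eg_i=\mathbb E\langle\zeta_i,P(t_1\zeta_i+t_2\zeta_j)-P(t_2\zeta_j)\rangle+\mathbb E\langle I/d,\Delta(t_2\zeta_j)\rangle.$$

The first term is $t_1$ times a number in $[\operatorname{tr}(T\Sigma),c_\xi]$. The second has absolute value at most $|t_2|\sqrt{c_\xi/d}$. Consequently, for each $(t_1,t_2)$ there are $\rho,\rho'\in[\kappa,1]$ with

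$$\big|\mathbb E[g_i-g_j]-\rho c_\xi(t_1-t_2)\big|+\big|\mathbb Eg_i-\rho'c_\xi t_1\big|\le\frac{Cc_\xi(|t_1|+|t_2|)}{\sqrt r}.\tag{12}$$

**Step 4: Returning to the scores.** Let $m:=|\gamma_i|+|\gamma_j|+\bar\gamma$, $\delta':=c\delta/B^2$ and $V:=\theta_{-i}-P(0)$. Then

$$\mathrm{CF}_i=\langle z_i,\Delta(\gamma_iz_i+\gamma_jz_j)\rangle-\langle z_i,V\rangle.$$

We have $\|\theta_*\|\le4\sqrt{c_\xi}B\bar\gamma$. Lemma A.4 and the Lipschitz property of $P$ thus give

$$\|V\|\le\|\theta_{-i}-\theta_*\|+\|\theta_*-P(0)\|\le C\sqrt{c_\xi}\,m.$$

The matrix $V$ is independent of $\zeta_i$. By Lemma A.2, Eq. (7) and $r\ge C\log(B/\delta)$, with probability at least $1-\delta'$,

$$|\langle\zeta_i,V\rangle|\le\Big(\frac1{\sqrt d}+\frac{C\sqrt{c_\xi}}r\log\frac2{\delta'}\Big)\|V\|\le C\varepsilon c_\xi m.$$

Replacing $z_i,z_j$ by $\zeta_i,\zeta_j$ through Eq. (10) now gives

$$|\mathrm{CF}_i-g_i(\gamma_i,\gamma_j)|\le C\varepsilon c_\xi m.$$

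The same argument bounds $|\mathrm{CF}_j-g_j(\gamma_i,\gamma_j)|$.

Apply Lemma A.3 to $g_i$ and $g_j$. Its conclusion is uniform, so it may be evaluated at the random point $(\gamma_i,\gamma_j)$, with $n$ chosen so that $2^{n-1}<m\le2^n$. Since $\bar\gamma\le m\le(B+1)\bar\gamma$, the resulting deviation is at most $C\varepsilon c_\xi m$. Together with Eq. (12), this proves Eq. (4).

The failure probability over all pairs is at most $CB^2(\delta'+e^{-cr})\le\delta$. For Eq. (5), use the second part of Eq. (12) with an index $j\ne i$ satisfying $|\gamma_j|\le2\bar\gamma$. □

*Proof of Corollary 4.3.* Now all $\gamma_k\ge0$. Choose $c$ so that the factor $C\varepsilon$ in Eq. (5) is at most $\kappa/4$. Then

$$\mathrm{CF}_i\ge\kappa c_\xi(3\gamma_i-\bar\gamma)/4.$$

Averaging gives $\overline{\mathrm{CF}}\ge\kappa c_\xi\bar\gamma/2$, and hence $\kappa c_\xi(\gamma_i+\bar\gamma)\le C(|\mathrm{CF}_i|+\overline{\mathrm{CF}})$. If $\mathrm{VB}_i<\mathrm{VB}_j$, then $\gamma_i\ge\gamma_j\ge0$ by Eq. (3). Substituting into Eq. (4) gives the claim. □

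### A.4 Proof of Theorem 4.4

**Step 1: Controlling the features.** We have $\operatorname{tr}z_k=1+w_k^\top\bar\xi_k+a_k^\top\xi_k$. The second term is a centered Gaussian with variance at most $D/d$. Given $a_k$ with $\|a_k\|^2\le4A_1$, the third is a centered Gaussian with variance at most $4D/d$, by Eq. (7). Using Eq. (8) and $r\ge d/D$, with the stated probability all samples satisfy

$$\operatorname{tr}z_k\ge1-\eta/2,\qquad\|z_k\|\le L:=(1+\eta/2)\sqrt{c_\xi}.$$

**Step 2: VB-Mem controls the norm.** All $\gamma_k$ are nonnegative, and $\Gamma:=\sum_k\gamma_k>0$. Thus $\operatorname{tr}\theta_*\ge(1-\eta/2)\Gamma>0$. Summing the inequality in Eq. (3) over all pairs gives Chebyshev's sum inequality:

$$0<\|\theta_*\|^2=\sum_k\gamma_k\mathrm{VB}_k\le\Gamma\,\overline{\mathrm{VB}}.$$

**Step 3: CF-Mem controls the trace.** Averaging Lemma A.4 gives $(B-1)(\overline{\mathrm{CF}})_+\le L^2\Gamma+L\|\theta_*\|$. With $q:=\Gamma/\|\theta_*\|$, Step 2 yields

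$$c_\xi D\,\hat s^2\le L^2q^2+Lq\le(Lq+\tfrac12)^2.$$

Since $c_\xi D\ge1$, it follows that $(1+\eta/2)\,q/\sqrt D\ge(\hat s-\frac12)_+$. Therefore

$$s(\theta_*)\ge(1-\eta/2)\frac q{\sqrt D}\ge(1-\eta)(\hat s-\tfrac12)_+.$$

Lemma 4.1 finishes the proof. □

### A.5 Proofs of Theorem 4.5 and Corollary 4.6

Put $\nu:=\lambda\overline{\mathrm{Mem}}_{\rm VB}$. For the linear loss, $\|\lambda\theta_*\|^2=\lambda\overline{\mathrm{VB}}$. By Eq. (1),

$$\nu=\mathbb E\|\lambda\theta_*\|^2=\|M\|^2+\frac{c_\xi-1}B\ge\max\Big\{\frac{c_\xi}B,\frac1d\Big\}.\tag{13}$$

By Lemma 4.1, it suffices to prove $|s(\theta_*)/s_{\mathcal S}-1|\le\eta$. We may assume that $\eta^2d/D$ exceeds a large absolute constant, since the theorem is otherwise trivial.

Let $W,X,Y$ be the matrices with columns $w_k,a_k,b_k$, so that $\lambda B\theta_*=XY^\top$. By Lemma A.1, $\|X\|\le2\sqrt{BA_1}$ with probability at least $1-2e^{-r/2}$.

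**Step 1: The trace.** We have

$$\operatorname{tr}(\lambda\theta_*)-1=\frac1B\sum_kw_k^\top\bar\xi_k+\frac1B\sum_ka_k^\top\xi_k.$$

The first average is a centered Gaussian, and so is the second given $X$. On the event above, both variances are at most $4D/d$. Hence $|\operatorname{tr}(\lambda\theta_*)-1|\le\eta/4$ outside an event of probability $Ce^{-c\eta^2d/D}$.

**Step 2: The norm.** Given $X$, the function $\|XY^\top\|$ is $\sigma\|X\|$-Lipschitz in $(v_k)_k$. Its conditional mean square is $F^2$, where

$$F:=\big\|X\big(W^\top W+(\operatorname{tr}\Lambda)I_B\big)^{1/2}\big\|.$$

The function $F$ is $\sigma\sqrt{BA_2}$-Lipschitz in $(u_k)_k$, and $\mathbb EF^2=B^2\nu$. By Eq. (13), both Lipschitz constants are at most $2\sigma B\sqrt\nu$ on the event above. Two applications of Lemma A.1 give

$$\big|\,\|\lambda\theta_*\|-\sqrt\nu\,\big|\le4\sigma(1+t)\sqrt\nu,$$

with additional failure probability at most $4e^{-t^2/2}$. Take $t=\eta\sqrt{d/D}/32\ge1$. Since $\sigma^2\le D/d$, the right side is at most $\eta\sqrt\nu/4$.

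The two steps give $|s(\theta_*)/s_{\mathcal S}-1|\le\eta$. □

*Proof of Corollary 4.6.* Eq. (13) gives $s_{\mathcal S}^2\le d/D$. If $s_{\mathcal S}\to\infty$, apply Theorem 4.5 with $\eta=s_{\mathcal S}^{-1/2}$. The failure probability and the risk both tend to zero. If also $d\sigma^2\to\infty$, then $c_\pm\to1$, and Eq. (6) follows.

Conversely, suppose that $s_{\mathcal S}$ is bounded along a subsequence. Pass to a further subsequence on which $d/D$ is bounded or tends to infinity. In the first case, Lemma 4.1 bounds the risk of every parameter away from zero. In the second, Theorem 4.5 with $\eta=1/2$ bounds $\mathcal R(\theta_*)$ away from zero with probability tending to one. □

### A.6 Proof of Theorem 4.7

**Step 1: Construction.** For integers $n\to\infty$, put

$$m:=\lceil s_0^2(1+n)^2\rceil,\qquad q:=n^3,\qquad B:=mq,\qquad d:=B+1,\qquad\sigma^2:=n/d.$$

Then $c_\xi=D=(1+n)^2$, and the stated growth conditions hold. Let $e_0,\dots,e_B$ be an orthonormal basis. The set $\mathcal S$ contains $q$ copies of each of $e_1,\dots,e_m$. The set $\mathcal S'$ consists of

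$$w'_k:=\sqrt t\,e_0+\sqrt{1-t}\,e_k\quad(1\le k\le B),\qquad t:=\frac1K\sqrt{\frac{q-1}{B-1}}.$$

The sum $\sum_{j\ne i}(w_i^\top w_j)^2$ equals $q-1$ throughout $\mathcal S$, and $(q-1)/K^2$ throughout $\mathcal S'$. Eq. (1) gives the claims about individual scores. It also gives $\nu\sim1/m$ and $\nu\sim1/(K^2m)$, respectively. Hence $s_{\mathcal S}\to s_0$ and $s_{\mathcal S'}\to Ks_0$.

By Appendix A.5, $s(\theta_*)$ has the same limits, and $\lambda\overline{\mathrm{VB}}/\nu\to1$ in probability. Chebyshev's inequality gives $\sum_k\|z_k\|^2/(Bc_\xi)\to1$ in probability. Eq. (2) then gives the limits of $\hat s$.

**Step 2: The learned matrices.** For both sets, $\mathbb E[\lambda\theta_*]=M$, so Eq. (13) gives

$$\mathbb E\|\lambda\theta_*-M\|^2=(D-1)/B=o(\|M\|^2).$$

For $\mathcal S$, we have $M/\|M\|=U:=m^{-1/2}\sum_{k=1}^me_ke_k^\top$. For $\mathcal S'$,

$$\|M-te_0e_0^\top\|^2=\|M\|^2-t^2=(1-t^2)/B=o(\|M\|^2).$$

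Thus the Frobenius distance from $\theta_*/\|\theta_*\|$ to $U$ for $\mathcal S$, and to $e_0e_0^\top$ for $\mathcal S'$, tends to zero in probability.

**Step 3: The risks.** With probability tending to one, $\operatorname{tr}\theta_*>0$. On this event, Eq. (9) gives

$$\frac{d\,\langle\theta_*,\zeta\rangle}{\sqrt D\,\|\theta_*\|}=s(\theta_*)+\frac n{n+1}\cdot\frac{u^\top\theta_*v}{\|\theta_*\|}+E_n,\qquad\mathbb E[E_n^2\mid\theta_*]\le\frac{2+2n}D\to0.$$

For every matrix $V$, we have $\mathbb E(u^\top Vv)^2=\|V\|^2$. By Step 2, the bilinear term may therefore be replaced by $u^\top Uv$ for $\mathcal S$, and by $(e_0^\top u)(e_0^\top v)$ for $\mathcal S'$. The conditional mean square error tends to zero in probability.

The first variable converges to a standard normal by the central limit theorem. The second has the law of $Z_1Z_2$. Both limit laws are symmetric and have no atoms. Hence the risks converge in probability to $\Phi(-s_0)$ and $\mathbb P(Z_1Z_2\ge Ks_0)$, respectively. □
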